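\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\mathbf{e}}

\title{Sharp Convergence of the Glauber Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Glauber Generative Model (GGM) of Varma, Nagaraj and Shanmugam generates a sequence of $L$ tokens by resampling one token at a time. Its convergence theorem gives total variation error $\delta$ after $O(L\log(L/\delta))$ steps, at a fixed noising probability $p$. We show that the same sampler converges super-exponentially: the worst-case number of steps is $\Theta(L\log L+L\sqrt{\log(1/\delta)})$. More precisely, we determine this number up to an additive constant number of sweeps over the sequence, for every length, every noise distribution of full support and every $\delta\le 1/4$. The constant depends only on $p$. The exact time reversal of the noising process cannot attain this rate. We also show that a perfectly trained GGM network yields exact samples with at most $L/p+1$ expected evaluations, and we bound the error of an imperfect network by its excess binary classification loss.
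\end{abstract}

\section{Introduction}

Discrete diffusion models \citep{austin,lou} corrupt a sequence of tokens until it resembles independent noise, and generate by undoing the corruption. When corrupted tokens are replaced by random tokens at a fixed rate, the data is not completely erased in any finite time. A sampler that starts from pure noise therefore starts from the wrong distribution. The usual analysis bounds this mismatch at the starting time and carries it to the output by the data processing inequality. The resulting error is exponentially small in the noising horizon, so accuracy $\delta$ calls for a horizon of order $\log(1/\delta)$.

This paper concerns the Glauber Generative Model (GGM) of \citet{varma}. Its forward process visits the $L$ positions cyclically and replaces the visited token by noise with probability $p$. Its reverse process is a time dependent Glauber dynamics whose updates are learned by binary classification. For a perfectly trained classifier and $T$ steps, the proof of their Theorem~1 gives
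\begin{equation}\label{eq:old}
\TV(\hat P_0,P^*)\le L(1-p)^{\lfloor T/L\rfloor},
\end{equation}
where $P^*$ is the target and $\hat P_0$ is the output distribution. Thus about $\log(L/\delta)/\lambda$ sweeps of $L$ steps suffice, where $\lambda=\log\frac1{1-p}$.

We find the true worst-case rate, and it is much faster. A Glauber update discards the token it replaces, so an initial error survives only by influencing other tokens before it is overwritten. At high noise this influence is weak, and each further sweep contributes a smaller contraction factor than the one before. Past a threshold, the logarithm of the error is quadratic in the number of additional sweeps.

\subsection{Related Work}

\textbf{Round robin diffusion models:} We know of no improvement on \eqref{eq:old} for the GGM sampler. The closest later work is \citet{elam}, who use the same forward process with its Bayes time reversal. They give an error propagation bound and observe that $p=1$ yields autoregressive generation. The GGM classification problem has only one label when $p=1$, so that case lies outside the model.

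\textbf{Convergence of discrete diffusion:} \citet{chenying} simulate the reverse process exactly by uniformization. \citet{dhw1,dhw2} and \citet{chenwang} study samplers that update many positions in parallel, with guarantees that adapt to dependence measures of the target. \citet{liang} add Gibbs correctors and obtain a step count of order $\log^2(1/\delta)$ divided by a target dependent spectral gap. \citet{kan} bound the initialization error by $\delta$ at horizon $\log(L/\delta)$ for every vocabulary size. As far as we know, all existing guarantees for uniform noise and arbitrary targets use a horizon of order at least $\log(1/\delta)$. Remark~\ref{rem:reversal} shows that this is necessary for the exact time reversal. For masked diffusion, which trains a different network, the first hitting sampler of \citet{zheng} uses $L$ evaluations.

\textbf{Forgetting the initialization:} For Gaussian diffusion models, \citet{strasman} and \citet{cjw} prove that the reverse process contracts initialization error, and \citet{bresar} prove lower bounds on the time the forward process needs to forget the data. We also use contraction of the reverse process. Here it is super-exponential in the horizon, and we match it by a lower bound on the error of the output.

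\textbf{Glauber dynamics and perfect sampling:} Our upper bound uses the disagreement coupling behind Dobrushin conditions for systematic scan \citep{hayes,dgj}. The mixture formula in Lemma~\ref{lem:mix} is the known leave-one-out description of uniform diffusion \citep{gourevitch,dhw2}. Our exact sampler applies the multigamma coupler of \citet{murdoch}, a form of coupling from the past \citep{propp}.

\subsection{Our Contributions}

Theorem~\ref{thm:main} gives upper and lower bounds on the worst-case error of the unmodified GGM sampler. They determine the required number of sweeps up to an additive constant that depends only on $p$. For example, with uniform noise on $q\le L$ tokens and $e^{-L^2}\le\delta\le1/4$, this number is
\[
\frac{\log (qL)}{2\lambda}+\sqrt{\frac{\log(1/\delta)}{\lambda}}-\frac{\log\log(1/\delta)}{4\lambda}+O_p(1),
\qquad\text{in place of}\qquad
\frac{\log L}{\lambda}+\frac{\log(1/\delta)}{\lambda}.
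\]
The accuracy term falls from order $\log(1/\delta)$ to order $\sqrt{\log(1/\delta)}$ for every vocabulary. For a fixed vocabulary, the coefficient of $\log L$ is also halved. We make no assumption on the target.

Two further results use the same structure. Theorem~\ref{thm:exact} modifies the sampler, keeps the network, and attains $\delta=0$ with at most $L/p+1$ expected network evaluations, where $L$ are necessary. Theorem~\ref{thm:learn} removes the assumption of perfect training.

\section{Problem Setup}

\subsection{Notation}

Let $\cX$ be a finite vocabulary with at least two tokens, let $L\ge2$, and let $P^*$ be a distribution on $\cX^L$. The noise distribution $\pi$ on $\cX$ has full support, and $q=1/\min_a\pi(a)\ge2$. For uniform noise, $q=|\cX|$. We fix $p\in(0,1)$ and write $\theta=1-p=e^{-\lambda}$. The point mass at $a$ is $\pt_a$, and $\sigma(x)=1/(1+e^{-x})$. Constants in $O_p$ and $\Theta_p$ depend only on $p$.

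\emph{Sweep} $k$ is the set of times $S_k=\{kL,\dots,kL+L-1\}$. We associate with it
\[
\rho_k=\theta^k,\qquad \beta_k=\min\{1,q\rho_k\},\qquad \kappa_k=\rho_k\beta_k .
\]
Then $\kappa_0=1$ and $\theta^2\kappa_k\le\kappa_{k+1}\le\theta\kappa_k$. For any sequence indexed by sweeps, parentheses give its value at a time. For instance, $\rho(t)=\rho_{\lfloor t/L\rfloor}$.

\subsection{The Glauber Generative Model}

Label the positions so that position $i_t=t\bmod L$ is visited at time $t$. The forward process starts from $X_0\sim P^*$. With probability $p$, it forms $X_{t+1}$ by replacing $X_{t,i_t}$ with an independent draw from $\pi$. Otherwise $X_{t+1}=X_t$. Let $P_t$ be the law of $X_t$. We call the tokens outside position $i_t$ the \emph{context}, and set
\[
\mu_t(a\mid w)=\bP(X_{t,i_t}=a\mid X_{t,-i_t}=w).
\]

The sampler draws $\hat X_T\sim\pi^{\otimes L}$. For $t=T-1,\dots,0$, it forms $\hat X_t$ from $\hat X_{t+1}$ by resampling position $i_t$ from $\mu_t(\cdot\mid\hat X_{t+1,-i_t})$. The law of $\hat X_0$ is $\hat P_0$. We always take $T\ge L$. Since $P_t$ has full support for $t\ge L$, the sampler then meets only contexts of positive probability, whatever its initial state. The laws $P_t$ and $P_{t+1}$ have the same marginal outside $i_t$, so a run started from $P_T$ has law $P_t$ at every time $t$ \citep[Lemma~2]{varma}.

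The network takes $(t,w)$ as input. For each $a$, it outputs an estimate $\hat y_a$ of the probability that a replacement occurred at time $t$, given the context $w$ and $X_{t+1,i_t}=a$. It is \emph{perfect} if these estimates are exact on contexts of positive probability. In that case Bayes' rule gives \citep[Lemma~3]{varma}
\begin{equation}\label{eq:invert}
\mu_t(a\mid w)=\frac{p\,\pi(a)}{\theta}\Big(\frac1{\hat y_a}-1\Big).
\end{equation}
We assume a perfect network until Section~\ref{sec:learn}. The quantities we study are
\[
\cE(T)=\sup_{P^*}\TV(\hat P_0,P^*),\qquad T^*(\delta)=\min\{T\ge L:\cE(T)\le\delta\}.
\]

\section{Analysis of GGM}

\subsection{Influence in the Reverse Process}

We index tokens by the time at which they are written. Let $W_t$ be the token written at reverse step $t$, and put $W_s=\hat X_{T,i_s}$ for $T\le s<T+L$. The state $\hat X_t$ consists of $W_t,\dots,W_{t+L-1}$, with $W_s$ in position $i_s$. The context of step $t$ is $(W_{t+1},\dots,W_{t+L-1})$.

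For $t\le s<t+L$, the forward process visits position $i_s$ exactly $\lfloor s/L\rfloor$ times before time $t$. Hence, given $X_0$, the tokens of $X_t$ are independent and
\begin{equation}\label{eq:channel}
X_{t,i_s}\sim(1-\rho(s))\,\pi+\rho(s)\,\pt_{X_{0,i_s}}.
\end{equation}
Let $\nu_t(\cdot\mid w)$ be the law of the clean token $X_{0,i_t}$ given $X_{t,-i_t}=w$.

\begin{lemma}\label{lem:mix}
$\mu_t(\cdot\mid w)=(1-\rho(t))\,\pi+\rho(t)\,\nu_t(\cdot\mid w)$.
\end{lemma}
\begin{proof}
Given $X_0$, the token $X_{t,i_t}$ is independent of its context. Average \eqref{eq:channel} with $s=t$ over the posterior of $X_0$ given the context.
\end{proof}

So the context matters only with probability $\rho(t)$. A noisy token in the context also has little effect on the posterior.

\begin{lemma}\label{lem:infl}
If $t\ge L$ and the contexts $w,w'$ differ only at index $s$, then
\[
\TV\big(\nu_t(\cdot\mid w),\nu_t(\cdot\mid w')\big)\le\min\{1,q\rho(s)/2\}\le\beta(s).
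\]
\end{lemma}

Together these lemmas say that a disagreement between two runs passes to each of the next $L-1$ tokens with probability at most $\kappa(t)$. Contraction therefore sets in at
\[
k_0=\min\{k:(L-1)\kappa_k<1\}\ge1.
\]
Bounding the error by the expected number of disagreements near sweep $k_0$ would lose a factor $1/\beta_{k_0}$, which can be of order $\sqrt L$. The next lemma avoids this loss.

\begin{lemma}\label{lem:smooth}
Let $k\ge k_0$. Run reverse sweep $k$ from two states at time $(k+1)L$ that differ only at one index $s\in S_{k+1}$. The resulting laws at time $kL$ are within $\beta_{k+1}$ in total variation. They are equal if $s=(k+2)L-1$.
\end{lemma}

Lemmas~\ref{lem:infl} and~\ref{lem:smooth} are proved in Appendix~\ref{app:lemmas}.

\subsection{Sharp Convergence of GGM}

Define the \emph{forgetting rate} $g_k$ of sweep $k$ as follows. For $k<k_0$, set $g_k=0$. For $k\ge k_0$, let $g_k$ be the positive solution of
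\begin{equation}\label{eq:g}
\kappa_k\sum_{j=1}^{L-1}e^{g_kj/L}=1.
\end{equation}
The sequence $g_k$ is nondecreasing, and the left side of \eqref{eq:g} is at least $1$ for every $k\ge0$. Put $G(K)=\sum_{0\le k<K}g_k$.

\begin{theorem}\label{thm:main}
There is a positive integer $C$, depending only on $p$, such that the following hold for all $L$, $\pi$ and $T\ge L$, with $K=\lfloor T/L\rfloor$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every target $P^*$,
\[
\TV(\hat P_0,P^*)\le\min\Big\{e^{-G(K-3)},\ \prod_{k=1}^{K}\min\{1,L\theta^k\}\Big\}.
\]
The first of these two bounds holds for any initial distribution.
\item There is a mixture $P^*$ of two product distributions, depending only on $L$ and $\pi$, for which
\[
\TV(\hat P_0,P^*)\ge\min\big\{\tfrac13,\ e^{-G(K+C)}\big\}.
\]
\end{enumerate}
Consequently, if $\delta<1/3$ and $K_\delta=\min\{K:G(K)\ge\log(1/\delta)\}$, then
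\[
K_\delta-C\ \le\ T^*(\delta)/L\ \le\ K_\delta+3 .
\]
\end{theorem}

Part (a) is proved in Appendix~\ref{app:upper} and part (b) in Appendix~\ref{app:lower}. The last factor of the product in (a) already gives \eqref{eq:old}, so (a) is never weaker than that bound. For $L=1024$, $p=1/2$ and $\delta=2^{-55}$, the bound \eqref{eq:old} requires $65$ sweeps and the product requires $20$.

The main difficulty is in part (b). A super-exponentially small perturbation must be followed through a nonlinear chain, so additive approximation errors cannot be tolerated. We derive a linear recursion for a lower bound on the sensitivity of the output to each token. This recursion matches the one for disagreements up to a constant factor in $\kappa_k$, and such a factor costs only a constant number of sweeps.

Evaluating $G$ gives explicit rates (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:rates}
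Let $\delta\in(0,1)$ and $\zeta=\log(1/\delta)$.
\begin{enumerate}[label=(\roman*)]
\item We have $\cE(T)\le\delta$ whenever
\[
\lfloor T/L\rfloor\ge\min\Big\{\frac{\log L}{\lambda}+\sqrt{\frac{2\zeta}{\lambda}},\ \ \frac{\log(qL)}{2\lambda}+\sqrt{\frac{\zeta}{\lambda}}+4\Big\}.
\]
\item If $\delta\le1/4$, then
\[
\sqrt{\frac{\zeta}{2\lambda}}-O_p(1)\ \le\ \frac{T^*(\delta)}{L}-\frac{\log(L\min\{q,L\})}{2\lambda}\ \le\ \sqrt{\frac{2\zeta}{\lambda}}+O_p(1).
\]
In particular, $T^*(\delta)=\Theta_p\big(L\log L+L\sqrt{\log(1/\delta)}\big)$, uniformly in $\cX$ and $\pi$.
\item If $e^{-L^2}\le\delta\le1/4$, then
\[
\frac{T^*(\delta)}{L}=O_p(1)+
\begin{cases}
\dfrac{\log(qL)}{2\lambda}+\sqrt{\dfrac{\zeta}{\lambda}}-\dfrac{\log\zeta}{4\lambda}&\text{if }q\le L,\\[3mm]
\dfrac{\log L}{\lambda}+\sqrt{\dfrac{2\zeta}{\lambda}}-\dfrac{\log\zeta}{2\lambda}&\text{if }q\ge Le^{\sqrt{2\lambda\zeta}}.
\end{cases}
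\]
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:reversal}
The exact time reversal is slower. Let $T=KL$, draw a state from $\pi^{\otimes L}$, and apply the kernel $\bP(X_0\in\cdot\mid X_T)$. Take a token $a$ with $\alpha=\pi(a)\le1/2$ and the target $(\frac12\pi+\frac12\pt_a)^{\otimes L}$, and put $u=(1+\alpha)/2$. The posterior probability of $X_{0,0}=a$ depends only on $B=\one\{X_{T,0}=a\}$. Its slope in $B$ is $\rho_Ku(1-u)/\mathrm{Var}(B)\ge\frac34\rho_K$. Starting from noise lowers the mean of $B$ by $\rho_K(u-\alpha)\ge\rho_K/4$. The error is therefore at least $\frac3{16}\theta^{2K}$, and $\Omega_p(\log(1/\delta))$ sweeps are necessary as $\delta\to0$.
\end{remark}

\subsection{Exact Inference}

Lemma~\ref{lem:mix} also lets us skip most network evaluations. A \emph{lazy step} at time $t$ tosses a coin with heads probability $\rho(t)$. On tails, it writes a draw from $\pi$. On heads, it evaluates the network, recovers $\nu_t$ from \eqref{eq:invert} and Lemma~\ref{lem:mix}, and writes a draw from $\nu_t$. This has the same law as an ordinary reverse step.

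A sweep with no heads erases the whole state, and we use this to remove the initialization error. Let $k_*=\lceil\log(2L)/\lambda\rceil$ and $\xi=(1-\rho_{k_*})^L\ge1/2$. The \emph{exact sampler} is as follows.
\begin{enumerate}[noitemsep]
\item Draw a state from $\pi^{\otimes L}$. Independently draw $M$ with $\bP(M=n)=\xi(1-\xi)^n$ for $n\ge0$.
\item Repeat $M$ times: apply one forward sweep, and then apply lazy steps $t=(k_*+1)L-1,\dots,k_*L$, with their $L$ coins conditioned not to be all tails.
\item Apply lazy steps $t=k_*L-1,\dots,0$ and output the state.
\end{enumerate}

\begin{theorem}\label{thm:exact}
For every target, the output of the exact sampler has law $P^*$. The sampler uses the network only at times $t<(k_*+1)L$, and makes at most $L/p+1$ evaluations in expectation. Conversely, suppose an algorithm accesses the target only through a perfect network and always has error at most $\delta$. Then it makes at least $(1-2\delta)L$ expected evaluations in the worst case.
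\end{theorem}

The proof is in Appendix~\ref{app:exact}. At $p=1/2$, the value used in the experiments of \citet{varma}, the expected cost is at most $2L+1$ evaluations.

\subsection{Imperfect Training}\label{sec:learn}

Now let the network have arbitrary outputs $\hat y_a\in(0,1)$. Let $\varepsilon_t$ be its population binary cross entropy at time $t$ minus that of a perfect network. To sample, we compute the right side of \eqref{eq:invert}, clip it from above at $\pi(a)+\rho(t)$, and normalize over $a$. By Lemma~\ref{lem:mix}, these operations have no effect on a perfect network. Let $\tilde P_0$ be the output law of the GGM sampler with these conditionals.

\begin{theorem}\label{thm:learn}
Let $K=\lfloor T/L\rfloor$ and suppose $L\kappa_K\le1/2$, which holds once $K\ge k_0+(\log4)/\lambda$. Then
\[
\TV(\tilde P_0,P^*)\le\cE(T)+\Big(\frac{e}{2p\theta}\sum_{t=0}^{T-1}\big(1+q\theta\rho(t)\big)\,\varepsilon_t\Big)^{1/2}.
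\]
\end{theorem}

The proof is in Appendix~\ref{app:learn}. The initialization term remains super-exponentially small, even though the learned conditionals need not satisfy Lemmas~\ref{lem:mix}--\ref{lem:smooth}.

\section{Discussion and Limitations}

At a fixed noising probability, Theorem~\ref{thm:main} determines the worst-case step complexity of GGM up to $O_p(L)$ steps. It also separates Glauber updates from the exact time reversal, although the two have the same marginals when started from $P_T$. Our upper bounds are explicit for all $p$, but the constant in the lower bound is large and is not uniform as $p$ tends to $0$ or $1$. The lower bound concerns the worst target, and structured targets may need far fewer sweeps. The evaluation counts in Theorem~\ref{thm:exact} refer to the GGM network, which predicts one position per call. They are not comparable with counts for networks that predict all positions at once, and a factor of about $1/p$ remains between the two bounds. Finally, Theorem~\ref{thm:learn} takes the excess losses as given and does not bound the amount of training data needed to make them small.

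\appendix

\section{Proofs of Lemmas~\ref{lem:infl} and~\ref{lem:smooth}}\label{app:lemmas}

Throughout the appendices we use the chain rule for $\KL$, Pinsker's inequality $\TV\le\sqrt{\KL/2}$, and the bound $\KL\le\chi^2$.

\begin{proof}[Proof of Lemma~\ref{lem:infl}]
Write $\rho=\rho(s)<1$ and $r=1+q\rho/(1-\rho)$. By \eqref{eq:channel}, the likelihood of observing token $a$ at index $s$, as a function of $X_0=x$, is proportional to
\[
1+\frac{\rho}{(1-\rho)\pi(a)}\one\{x_{i_s}=a\}\in[1,r].
\]
All other likelihood factors agree for $w$ and $w'$. So the ratio of the two posteriors of $X_0$ varies by a factor of at most $r^2$ on their common support. The log odds of any event of nontrivial probability thus differ by at most $2\log r$. Its two probabilities differ by at most
\[
\sup_z\{\sigma(z+\log r)-\sigma(z-\log r)\}=\frac{r-1}{r+1}=\frac{q\rho}{2+(q-2)\rho}\le\frac{q\rho}2 .
\]
Since $\nu_t$ is a marginal of the posterior, the lemma follows.
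\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Index $s$ belongs to the context of at most $L-1$ steps of sweep $k$, and to none if $s=(k+2)L-1$. Suppose the two runs have written the same tokens so far in this sweep. At a step whose context omits $s$, their conditionals agree. At any other step, their posteriors $\nu,\nu'$ satisfy $\TV(\nu,\nu')\le\tau:=\min\{1,q\rho_{k+1}/2\}$ by Lemma~\ref{lem:infl}.

If $q\rho_k\ge1$, couple the steps maximally. By Lemma~\ref{lem:mix}, the probability of ever writing different tokens is at most $(L-1)\rho_k\tau=(L-1)\kappa_k\tau\le\beta_{k+1}$.

If $q\rho_k<1$, then $\rho_k<1/2$, $\kappa_k=q\rho_k^2$ and $\tau=\beta_{k+1}/2$. By Lemma~\ref{lem:mix}, the $\chi^2$ divergence between the two conditionals is at most
\[
\frac{q\rho_k^2}{1-\rho_k}\sum_a(\nu(a)-\nu'(a))^2\le2\kappa_k\cdot2\tau^2=\kappa_k\beta_{k+1}^2 .
\]
The $\KL$ divergence between the laws of the $L$ written tokens is therefore at most $(L-1)\kappa_k\beta_{k+1}^2\le\beta_{k+1}^2$, and Pinsker's inequality applies. In both cases, the written tokens form the whole state at time $kL$.
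\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

We compare a run $W$ of the sampler with a run $W'$ started from $P_T$. The output of $W'$ has law $P^*$.

\textbf{The product bound.} Each position is visited at least $K$ times before time $T$. Hence $P_T$ and $\pi^{\otimes L}$ can be coupled to differ with probability at most $\min\{1,L\theta^K\}$. Use lazy steps in both runs, with the same coins and the same draws from $\pi$, and keep the runs together once their states agree. If any sweep $k\in\{1,\dots,K-1\}$ has no heads, the states agree after it. Sweep $k$ has a head with probability at most $\min\{1,L\theta^k\}$, independently of the other sweeps and of the initial states. Multiplying these probabilities gives the bound.

\textbf{The bound $e^{-G(K-3)}$.} Let the initial distribution of $W$ be arbitrary. We may assume $K\ge k_0+4$, since otherwise $G(K-3)=0$. Couple the two conditionals maximally at every step $t\ge(k_0+1)L$, and set
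\[
v_t=\bP(W_t\ne W'_t)/\rho(t),\qquad (k_0+1)L\le t<T.
\]
By Lemma~\ref{lem:mix}, $v_t$ is the expected total variation distance between the two posteriors at step $t$. In particular $v_t\le1$. Let $T_1=(K-1)L$. For $t<T_1$, change the context one token at a time and apply Lemma~\ref{lem:infl} to get
\begin{equation}\label{eq:uprec}
v_t\le\sum_{s=t+1}^{t+L-1}\beta(s)\rho(s)v_s\le\kappa(t)\sum_{j=1}^{L-1}v_{t+j}.
\end{equation}

Define $V_t=\exp\big(-\frac1L\sum_{r=t}^{T_1-1}g(r-L)\big)$, so that $V_t=1$ for $t\ge T_1$. We show $v_t\le V_t$ by downward induction. This is clear for $t\ge T_1$. For $t<T_1$ and $1\le j<L$, monotonicity of $g$ gives $V_{t+j}\le e^{g(t)j/L}V_t$. Substituting in \eqref{eq:uprec} and using \eqref{eq:g} gives $v_t\le V_t$. Hence, for $s\in S_{k_0+1}$,
\[
v_s\le\exp\Big(-\sum_{k=k_0+1}^{K-3}g_k\Big)\le\exp\Big(-\sum_{k=k_0}^{K-4}g_k\Big)=e^{-G(K-3)}.
\]

Finally, condition on the two states at time $(k_0+1)L$. Pass from one to the other one token at a time, and apply Lemma~\ref{lem:smooth} with $k=k_0$. After averaging, the distance between the laws at time $k_0L$ is at most
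\[
\sum_{s=(k_0+1)L}^{(k_0+2)L-2}\beta_{k_0+1}\rho_{k_0+1}v_s\le(L-1)\kappa_{k_0+1}e^{-G(K-3)}\le e^{-G(K-3)}.
\]
The remaining steps cannot increase this distance. \qed

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

In this appendix, $c$, $C$ and their subscripted versions are positive constants depending only on $p$. Those without subscripts may change from line to line.

\subsection{The target and a monotone chain of bits}

Choose $a$ with $\pi(a)=\alpha=1/q$, and take
\[
P^*=\tfrac12\big(\tfrac34\pi+\tfrac14\pt_a\big)^{\otimes L}+\tfrac12\big(\tfrac12\pi+\tfrac12\pt_a\big)^{\otimes L}.
\]
Label the components $h=0,1$ in this order. Let the bit $b_s$ record whether the token with index $s$ equals $a$. By \eqref{eq:channel}, the noised tokens are independent in component $h$, and $b_s\sim\Ber(u_s+h\eta_s)$, where
\[
\eta_s=(1-\alpha)\rho(s)/4,\qquad u_s=\alpha+\eta_s .
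\]
Write $\bP_h$ for the product of these Bernoulli laws over all $s\ge0$, and $\bE_h$ for its expectation. Given that a token is not $a$, its law is the same in both components. Its log likelihood ratio is therefore $\ell_s(b_s)$, where
\[
\ell_s(1)=\log\Big(1+\frac{\eta_s}{u_s}\Big),\qquad \ell_s(0)=-\log\Big(1+\frac{\eta_s}{1-u_s-\eta_s}\Big).
\]

Put $\Delta_s=\ell_s(1)-\ell_s(0)$ and $I_s=[u_s,u_s+\eta_s]\subset(0,3/4]$. From $\alpha\le1/2$ and $\eta_s/u_s=q\eta_s/(1+q\eta_s)$ we obtain
\begin{equation}\label{eq:sizes}
\frac{\rho(s)}8\le\eta_s\le\frac{\rho(s)}4,\qquad
\frac{\beta(s)}{16}\le\frac{\eta_s}{u_s}\le\beta(s),\qquad
\frac{\beta(s)}{32}\le\Delta_s\le\frac{\eta_s}{u_s}+4\eta_s\le2\beta(s).
\end{equation}
It follows that, for $x,x'\in I_s$,
\begin{equation}\label{eq:chi}
\chi^2\big(\Ber(x)\,\|\,\Ber(x')\big)\le\frac{4(x-x')^2}{u_s}\le\kappa(s)\frac{(x-x')^2}{\eta_s^2}\le\kappa(s).
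\end{equation}
The Hellinger affinity between the two laws of $b_s$ satisfies
\begin{equation}\label{eq:hell}
\bE_0e^{\ell_s(b_s)/2}\le1-\tfrac12\big(\sqrt{u_s+\eta_s}-\sqrt{u_s}\big)^2\le1-\frac{\eta_s^2}{16u_s}\le e^{-2^{-11}\kappa(s)}.
\end{equation}

By Bayes' rule, reverse step $t$ sets $b_t=1$ with probability
\[
\psi_t=u_t+\eta_t\,\sigma(\Lambda_t)\in I_t,\qquad \Lambda_t=\sum_{s=t+1}^{t+L-1}\ell_s(b_s).
\]
This depends only on the bits of the context and is nondecreasing in each of them. We test the output with
\[
F_0=\one\Big\{\sum_{s=0}^{L-1}\ell_s(b_s)>0\Big\}.
\]
Let $F_t(b_t,\dots,b_{t+L-1})\in[0,1]$ be the expectation of $F_0$ when the reverse process starts from these bits at time $t$. For a function $H$ of bits, write $\partial_sH=H|_{b_s=1}-H|_{b_s=0}$. The \emph{sensitivity} $D_t=\partial_tF_t$ is a function of $b_{t+1},\dots,b_{t+L-1}$, and
\begin{equation}\label{eq:F}
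F_{t+1}=F_t|_{b_t=0}+\psi_tD_t .
\end{equation}
Since $F_0$ and all $\psi_t$ are nondecreasing, so are all $F_t$. Thus $D_t\ge0$, and $\Gamma_t:=\bE_1F_t-\bE_0F_t\ge0$.

A run started from $P_T$ is exact, so the mean of $F_0$ under $P^*$ is $\frac12(\bE_0F_T+\bE_1F_T)$. The sampler starts from independent bits of mean $\alpha\le u_s$, so the mean of $F_0$ under $\hat P_0$ is at most $\bE_0F_T$. Therefore
\begin{equation}\label{eq:tvgamma}
\TV(\hat P_0,P^*)\ge\Gamma_T/2 .
\end{equation}
By \eqref{eq:F}, $\bE_hF_{t+1}-\bE_hF_t=\eta_t\bE_h[(\sigma(\Lambda_t)-h)D_t]$. The density of $\bP_1$ relative to $\bP_0$ on the context is $e^{\Lambda_t}$, and $e^x(1-\sigma(x))=\sigma(x)$. Hence
\begin{equation}\label{eq:drop}
\Gamma_t-\Gamma_{t+1}=2\eta_t\,\bE_0[\sigma(\Lambda_t)D_t]\ge0 .
\end{equation}

\subsection{The sweeps with little noise preserve the error}

We first show that, pointwise,
\begin{equation}\label{eq:Dupper}
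D_s\le\theta^{-1}\beta(s)\sqrt{L\kappa(s)} .
\end{equation}
For $s<L$ the right side exceeds $1$. For $s\ge L$, compare the laws of $(b_{s-1},\dots,b_0)$ in two runs started at time $s$ that differ only in $b_s$. Given the same generated bits, $\psi_t$ differs only when $s-L<t<s$, and then by at most $\eta_t\Delta_s/4\le\eta_t\beta(s)/2$. For these $t$ we have $\kappa(t)\le\theta^{-2}\kappa(s)$. By \eqref{eq:chi}, the $\KL$ divergence between the two laws is at most $L\theta^{-2}\kappa(s)\beta(s)^2/4$. Since $F_0$ is a function of the generated bits, Pinsker's inequality gives \eqref{eq:Dupper}.

Next, $\sigma(x)\le e^{x/2}$ and \eqref{eq:hell} give $\bE_0\sigma(\Lambda_t)\le e^{-cL\kappa(t)}$. Summing \eqref{eq:drop} over sweep $k$ and using \eqref{eq:Dupper}, we get
\[
\Gamma_{kL}-\Gamma_{(k+1)L}\le C(L\kappa_k)^{3/2}e^{-cL\kappa_k}\le\frac{C}{L\kappa_k}.
\]
As $\kappa_{k+1}\le\theta\kappa_k$, the sum of these bounds over all $k$ with $L\kappa_k>A$ is at most $C/(pA)$. Fix $A=A(p)\ge2^{13}$ that makes it at most $1/4$, and let
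\[
k_1=\min\{k:L\kappa_k\le A\}.
\]

Since $F_0$ is the likelihood ratio test, $\Gamma_0$ is the total variation distance between $\bP_0$ and $\bP_1$ on $b_0,\dots,b_{L-1}$. So $\Gamma_0\ge\eta_0\ge1/8$, and $\Gamma_0\ge1-e^{-2^{-11}L}$ by \eqref{eq:hell}. If $k_1\ge1$, then $L>A$, and so
\[
\Gamma_{k_1L}\ge1-e^{-4}-\tfrac14>\tfrac23 .
\]
By \eqref{eq:tvgamma} and \eqref{eq:drop}, this proves the theorem when $L\le T\le k_1L$. From now on we assume $T>k_1L$, so that $K\ge k_1$. Whether or not $k_1=0$, we have
\begin{equation}\label{eq:k1}
\Gamma_{k_1L}\ge\tfrac18,\qquad L\kappa_{k_1}\ge\theta^2,\qquad\sum_{t\ge k_1L}\kappa(t)\le\frac Ap,\qquad \eta_tD_t\le C\kappa(t)\ \text{ for }t\ge k_1L.
\end{equation}

\subsection{A lower bound on sensitivity at the threshold}

Fix an integer $n_1=n_1(p)\ge1$ with $A\theta^{n_1}\le1/128$. Let $k_2=k_1+n_1$ and $J=\{k_1L,\dots,k_2L-1\}$. By \eqref{eq:chi} and Pinsker's inequality, $\Gamma_{k_2L}\le\sqrt{L\kappa_{k_2}/2}\le1/16$. So \eqref{eq:drop} and \eqref{eq:k1} give
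\begin{equation}\label{eq:mass0}
\sum_{t\in J}\eta_t\,\bE_0D_t\ge\tfrac1{32}.
\end{equation}

Put $K'=K+n_1+1$ and $N=(K'+1)L-1$. For $k_1L\le t\le N$ define
\[
\Omega_t=\{|\Lambda_r|\le R\text{ for all }t\le r\le N\}.
\]
This event depends only on $b_{t+1},\dots,b_{N+L-1}$, and $\Omega_t\subseteq\Omega_s$ for $t\le s$. Under $\bP_0$ the variables $\ell_s(b_s)$ are independent. Their means have absolute value at most $\kappa(s)$ by \eqref{eq:chi}. Their variances are at most $u_s\Delta_s^2\le25\eta_s^2/u_s\le7\kappa(s)$ by \eqref{eq:sizes}. Each $\Lambda_r$ is a difference of two partial sums starting at $k_1L$. So \eqref{eq:k1} and Kolmogorov's maximal inequality give $\bP_0(\Omega_{k_1L}^c)\le C/R^2$ for $R\ge2A/p$, uniformly in $N$. By \eqref{eq:k1} and \eqref{eq:mass0}, we can fix $R=R(p)$ such that
\begin{equation}\label{eq:mass1}
\sum_{t\in J}\bE_0Z_t\ge\tfrac1{64},\qquad\text{where }Z_t=\eta_tD_t\one_{\Omega_t}.
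\end{equation}

Call a law $\bQ$ of $(b_{t+1},\dots,b_{N+L-1})$ \emph{admissible} if, for every index $s$ in this range, the conditional probability of $b_s=1$ given the bits of larger index always lies in $I_s$. In particular $\bP_0$ is admissible. Define
\[
y_t=\inf_{\bQ\text{ admissible}}\bE_\bQ Z_t\qquad(k_1L\le t\le N),
\]
and set $y_t=0$ for $t<k_1L$. By \eqref{eq:drop} and $\Gamma_{N+1}\ge0$,
\begin{equation}\label{eq:gammay}
\Gamma_T\ge2\sigma(-R)\sum_{t=T}^Ny_t .
\end{equation}

For admissible $\bQ$, summing out the bits in increasing order of index and using \eqref{eq:chi} gives
\[
\sum_b\frac{\bP_0(b)^2}{\bQ(b)}\le\prod_{s>t}(1+\kappa(s))\le e^{A/p}.
\]
Since $0\le Z_t\le C\kappa(t)$, the Cauchy--Schwarz inequality yields
\[
(\bE_0Z_t)^2\le e^{A/p}\,\bE_\bQ Z_t^2\le C\kappa(t)\,\bE_\bQ Z_t .
\]
Thus $\bE_0Z_t\le C\sqrt{\kappa(t)y_t}$. We insert this in \eqref{eq:mass1}, apply Cauchy--Schwarz to the sum, and use \eqref{eq:k1}. The result is
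\begin{equation}\label{eq:seed}
\sum_{t\in J}y_t\ge c .
\end{equation}

\subsection{A linear recursion for the sensitivity}

We claim that
\begin{equation}\label{eq:lowrec}
y_s\ge c_0\,\kappa(s)\sum_{j=1}^{L-1}y_{s-j}\qquad(k_1L<s\le N).
\end{equation}
Let $t_0=\max\{s-L+1,k_1L\}$. For $t_0\le t<s$ and either value $d\in\{0,1\}$, the discrete product rule applied to \eqref{eq:F} gives
\[
\partial_sF_{t+1}=\Big[(\partial_sF_t)|_{b_t=0}+\big(\psi_t|_{b_s=1-d}\big)\,\partial_sD_t\Big]+(\partial_s\psi_t)\,D_t|_{b_s=d}.
\]
The bracket is the mean of $\partial_sF_t$ over $b_t\sim\Ber(\psi_t|_{b_s=1-d})$. Start from $D_s=\partial_sF_s$ and apply this identity for $t=s-1,\dots,t_0$. Dropping the last remainder, which is a mean of $\partial_sF_{t_0}\ge0$, we find
\begin{equation}\label{eq:expand}
D_s\ge\sum_{t=t_0}^{s-1}\bE^{(d)}\big[(\partial_s\psi_t)\,D_t|_{b_s=d}\big].
\end{equation}
Here the bits of index larger than $s$ are fixed, and $\bE^{(d)}$ draws $b_r\sim\Ber(\psi_r|_{b_s=1-d})$ successively for $r=s-1,\dots,t_0$.

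Take an admissible law $\bQ$ of the bits of index larger than $s$. Extend it to a law $\bQ'$ by drawing $b_s=d\sim\Ber(u_s)$ independently, and then drawing the lower bits as under $\bE^{(d)}$. Since $\psi_r$ always lies in $I_r$, the restriction of $\bQ'$ to the bits above any $t\in[t_0,s)$ is admissible. Multiply \eqref{eq:expand} by $\one_{\Omega_s}$, average, and use $\Omega_t\subseteq\Omega_s$:
\[
\bE_\bQ[D_s\one_{\Omega_s}]\ge\sum_{t=t_0}^{s-1}\bE_{\bQ'}\big[(\partial_s\psi_t)D_t\one_{\Omega_t}\big].
\]
On $\Omega_t$, both values of $\Lambda_t$ obtained by varying $b_s$ lie in $[-R-2,R+2]$, because $\Delta_s\le2$. Hence, on this event,
\[
\partial_s\psi_t\ge\eta_t\,\sigma'(R+2)\,\Delta_s\ge c\,\eta_t\beta(s).
\]
So $\bE_\bQ[D_s\one_{\Omega_s}]\ge c\beta(s)\sum_{t=t_0}^{s-1}y_t$. Multiplying by $\eta_s\ge\rho(s)/8$ and taking the infimum over $\bQ$ proves \eqref{eq:lowrec}.

\subsection{Solving the recursion}

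Let $k_3=k_2+1\le K'$. We first turn \eqref{eq:seed} into a pointwise bound on sweep $k_3$. Divide the times from $k_1L$ onward into consecutive blocks of length $\lfloor L/2\rfloor\ge L/3$. At most $3n_1$ blocks meet $J$. By \eqref{eq:seed}, the sum of $y_t$ over one of them is at least $c$, and this block ends before time $k_3L$.

Two times in adjacent blocks differ by at most $L-1$. Also, $\kappa(s)\ge c/L$ for $s<(k_3+1)L$ by \eqref{eq:k1}. So if $y_t$ has sum $Y$ over a block, \eqref{eq:lowrec} gives $y_s\ge cY/L$ for every $s<(k_3+1)L$ in the next block. Applying this at most $3(n_1+2)$ times, we obtain
\[
y_s\ge c_1/L\qquad\text{for all }s\in S_{k_3}.
\]

Fix an integer $n_2=n_2(p)\ge0$ with $\theta^{n_2}\le c_0$, so that $c_0\kappa_k\ge\kappa_{k+n_2}$. For $s\ge k_3L$, put
\[
z_s=\frac{c_1}L\exp\Big(-\frac1L\sum_{r=k_3L}^{s}g_{\lfloor r/L\rfloor+n_2+1}\Big).
\]
We show by induction that $y_s\ge z_s$ for $k_3L\le s\le N$. This holds on $S_{k_3}$. For $s\in S_k$ with $k>k_3$, and $1\le j<L$, monotonicity of $g$ gives $z_{s-j}\ge e^{g_{k+n_2}j/L}z_s$. By \eqref{eq:lowrec} and the definition of $g$,
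\[
y_s\ge\kappa_{k+n_2}\sum_{j=1}^{L-1}e^{g_{k+n_2}j/L}\,z_s\ge z_s .
\]

The sweep $S_{K'}$ lies in $[T,N]$, and $z_s\ge(c_1/L)e^{-G(K'+n_2+2)}$ on it. Therefore \eqref{eq:tvgamma} and \eqref{eq:gammay} give
\[
\TV(\hat P_0,P^*)\ge c_2\,e^{-G(K+C_1)},\qquad C_1=n_1+n_2+3,
\]
where we may take $c_2\le1$. For $k\ge k_2$, \eqref{eq:g} gives $e^{g_k}\ge1/(L\kappa_k)\ge128$, so $g_k\ge1$. Since $K+C_1\ge k_2$, the factor $c_2$ is absorbed by taking $C=C_1+\lceil\log(1/c_2)\rceil$. This proves (b).

For the last assertion of the theorem, (a) gives $\cE(L(K_\delta+3))\le\delta$. Conversely, if $\cE(T)\le\delta<1/3$, then (b) forces $G(\lfloor T/L\rfloor+C)\ge\log(1/\delta)$, and so $T/L\ge K_\delta-C$. \qed

\section{Proof of Corollary~\ref{cor:rates}}\label{app:cor}

Set
\[
x_k=-\log\big((L-1)\kappa_k\big)=\max\{\lambda k,\ 2\lambda k-\log q\}-\log(L-1).
\]
Then $k_0$ is the first $k$ with $x_k>0$, so
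\begin{equation}\label{eq:k0}
k_0=\frac{\log(L\min\{q,L\})}{2\lambda}+O_p(1).
\end{equation}
For $k\ge k_0$, \eqref{eq:g} says that $e^{x_k}$ is the average of $e^{g_kj/L}$ over $1\le j<L$. This average is at most $e^{g_k}$, and by Jensen's inequality it is at least $e^{g_k/2}$. Thus
\begin{equation}\label{eq:xg}
x_k\le g_k\le2x_k\qquad(k\ge k_0).
\end{equation}

\textbf{Part (i).} We have $g_k\ge(x_k)_+\ge(2\lambda k-\log(qL))_+$ for every $k$. Comparing sums with integrals gives
\[
\sum_{k=1}^K(\lambda k-\log L)_+\ge\frac\lambda2\Big(K-\frac{\log L}\lambda\Big)_+^2,
\qquad
G(K-3)\ge\lambda\Big(K-4-\frac{\log(qL)}{2\lambda}\Big)_+^2 .
\]
Now apply Theorem~\ref{thm:main}(a).

\textbf{Part (ii).} The increments of $x_k$ lie in $[\lambda,2\lambda]$, and $x_{k_0-1}\le0<x_{k_0}$. So $\lambda j\le x_{k_0+j}\le2\lambda(j+1)$ for $j\ge0$. By \eqref{eq:xg},
\[
\lambda m(m-1)/2\le G(k_0+m)\le2\lambda m(m+1)\qquad(m\ge0).
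\]
From now on let $m=K_\delta-k_0\ge1$. It satisfies
\begin{equation}\label{eq:m}
\sqrt{\zeta/(2\lambda)}-1\le m\le\sqrt{2\zeta/\lambda}+2 .
\end{equation}
Together with \eqref{eq:k0} and Theorem~\ref{thm:main}, this gives the two displayed bounds. The $\Theta_p$ statement follows because $T^*(\delta)\ge L$ and $\zeta\ge1$.

\textbf{Part (iii).} Since $\zeta\le L^2$, we have $m=O_p(L)$, and so $g_k=O_p(L)$ for $k_0\le k<k_0+m$. For such $k$, write
\[
e^{x_k-g_k}=\frac1{L-1}\sum_{i=1}^{L-1}e^{-g_ki/L},\qquad I=\int_0^1e^{-g_kv}\,dv\in\Big[\frac1{1+g_k},\frac2{1+g_k}\Big].
\]
The average lies between $\frac12e^{-g_k/L}I$ and $2I$. With \eqref{eq:xg}, this gives
\[
g_k=x_k+\log(1+x_k)+O_p(1).
\]

If $q\le L$, then \eqref{eq:k0} gives $\lambda k\ge\log q-O_p(1)$ for $k\ge k_0$, and we set $\gamma=2\lambda$. If $q\ge Le^{\sqrt{2\lambda\zeta}}$, then \eqref{eq:k0} and \eqref{eq:m} give $\lambda k\le\log q+O_p(1)$ for $k<k_0+m$, and we set $\gamma=\lambda$. In both cases $x_{k_0+j}=\gamma j+O_p(1)$ for $0\le j<m$. By the definition of $K_\delta$, the numbers $\zeta$ and $G(k_0+m)$ differ by at most $g_{k_0+m-1}=O_p(m)$. Summing over $j$, we get
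\[
\zeta=\frac{\gamma m^2}2+m\log(1+m)+O_p(m)=\frac\gamma2\Big(m+\frac{\log(1+m)}\gamma\Big)^2+O_p(m).
\]
By \eqref{eq:m}, $\log(1+m)=\frac12\log\zeta+O_p(1)$. Taking square roots gives
\[
m=\sqrt{2\zeta/\gamma}-\frac{\log\zeta}{2\gamma}+O_p(1).
\]
Adding \eqref{eq:k0} and applying Theorem~\ref{thm:main} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\textbf{Exactness.} Let $U$ be the kernel that applies one forward sweep and then reverse sweep $k_*$. The forward sweep takes $P_{k_*L}$ to $P_{(k_*+1)L}$, and the reverse sweep takes it back. So $P_{k_*L}U=P_{k_*L}$. With probability $\xi$, all coins of the reverse sweep are tails, and its output then has law $\pi^{\otimes L}$ whatever the input. Let $U'$ be the kernel conditioned on the complementary event. Then
\[
P_{k_*L}=\xi\,\pi^{\otimes L}+(1-\xi)P_{k_*L}U'.
\]
Iterating, as in \citet{murdoch}, gives
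\[
P_{k_*L}=\sum_{n\ge0}\xi(1-\xi)^n\,\pi^{\otimes L}(U')^n.
\]
This is the law of the state after step 2. Step 3 takes it to $P^*$.

\textbf{Cost.} Each repetition of step 2 has $L\rho_{k_*}/(1-\xi)$ heads in expectation, and $\bE M=(1-\xi)/\xi$. So step 2 makes $L\rho_{k_*}/\xi\le1$ expected evaluations. Step 3 makes $L\sum_{k<k_*}\theta^k\le L/p$.

\textbf{Lower bound.} Fix two distinct tokens $a,a'$. Draw $x$ uniformly from $\{a,a'\}^L$, and let the target be the point mass at $x$. The network corresponding to $\nu_t=\pt_{x_{i_t}}$ on every context is perfect for this target. An evaluation at time $t$ reveals only $x_{i_t}$. Let $r$ be the probability that the algorithm stops without having queried every position. Given its transcript and internal randomness, the unqueried coordinates of $x$ are still uniform. Its output therefore differs from $x$ with probability at least $r/2$, which forces $r\le2\delta$. The expected number of evaluations, averaged over $x$, is at least $(1-r)L\ge(1-2\delta)L$. \qed

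\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\textbf{From classification loss to $\KL$ divergence.} Fix $t$ and a context of positive probability, and write $\mu=\mu_t(\cdot\mid w)$. Token $a$ is observed with the label ``noise'' with probability $p\pi(a)$, and with the label ``signal'' with probability $\theta\mu(a)$. Let $m$ be the right side of \eqref{eq:invert} for this token. Its contribution to the cross entropy is
\[
r_a(m)=-p\pi(a)\log\frac{p\pi(a)}{p\pi(a)+\theta m}-\theta\mu(a)\log\frac{\theta m}{p\pi(a)+\theta m}.
\]
Let $d_a(m)=\mu(a)\log(\mu(a)/m)-\mu(a)+m$, where logarithmic terms with coefficient zero are omitted. Differentiation gives
\[
d_a'(m)=\frac{m-\mu(a)}m=\frac{p\pi(a)+\theta m}{p\theta\pi(a)}\,r_a'(m).
\]
So both functions decrease up to $m=\mu(a)$ and increase afterwards. Since $\mu(a)\le\pi(a)+\rho(t)$, clipping does not increase $r_a$. For $m\le\pi(a)+\rho(t)$, the factor multiplying $r_a'$ is at most
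\[
B_t=\frac{1+q\theta\rho(t)}{p\theta}.
\]
Integrating from $\mu(a)$ to the clipped value $\bar m_a$ gives $d_a(\bar m_a)\le B_t\,[r_a(\bar m_a)-r_a(\mu(a))]$. Let $\tilde\mu_t$ be the normalization of $(\bar m_a)_a$. Since $\log z\le z-1$, we have $\KL(\mu_t\|\tilde\mu_t)\le\sum_ad_a(\bar m_a)$. Averaging over the context $X_{t,-i_t}$ yields
\begin{equation}\label{eq:klrisk}
\bE\,\KL(\mu_t\|\tilde\mu_t)\le B_t\varepsilon_t .
\end{equation}

\textbf{Changing the initial distribution.} Let $H(x)$ be the $\KL$ divergence of the path law of the perfect reverse process relative to that of the learned one, both started from $x$ at time $T$. By the chain rule and \eqref{eq:klrisk}, $\bE_{P_T}H\le\sum_tB_t\varepsilon_t$. Pinsker's inequality and Cauchy--Schwarz give
\[
\TV(\tilde P_0,\hat P_0)\le\bE_{\pi^{\otimes L}}\sqrt{H/2}\le\Big(\sum_x\frac{\pi^{\otimes L}(x)^2}{P_T(x)}\Big)^{1/2}\Big(\frac12\sum_tB_t\varepsilon_t\Big)^{1/2}.
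\]
It remains to bound the sum over $x$ by $e$. This sum is convex in $P_T$, so it suffices to treat a deterministic $X_0$. It then factorizes over positions by \eqref{eq:channel}. Consider a position with retention probability $\rho\le\rho_K$ whose clean token has $\pi$-mass $\alpha\ge1/q$. Its factor is
\[
1+\frac{\rho^2(1-\alpha)}{(1-\rho)(\alpha+\rho(1-\alpha))}\le1+\frac{\min\{\rho,q\rho^2\}}{1-\rho}\le1+2\kappa_K .
\]
Here we used $\rho_K\le1/2$, which follows from $\kappa_K\le1/4$ and $q\ge2$. The product of the $L$ factors is at most $e^{2L\kappa_K}\le e$. The theorem follows from the triangle inequality and $\TV(\hat P_0,P^*)\le\cE(T)$. \qed

\end{document}
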